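# Local Lyapunov Exponents under Measurement Noise: Entropy and Capacity Bounds at Large Embedding Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov exponents of a time series are commonly computed from the Jacobians of a fitted autoregression, in the hope that they settle at the true values as the embedding dimension grows. We study the population values of these exponents when an arbitrary stationary signal of finite variance is observed in i.i.d. noise of fixed size. The noise has finite variance and a regular positive density with finite Fisher information.

Along a set of embedding dimensions of density one, the local Lyapunov exponents converge at every finite horizon. For Gaussian noise, the mean sum of the positive exponents, local or global, is asymptotically at most $\frac12\log(1+\text{signal-to-noise ratio})$ along this set. If the Jacobians are those of the conditional quantiles, the sum is also at most the entropy of the signal. For a smooth deterministic system it is therefore never above the true sum, and it is strictly below when the system is chaotic. For Jacobians of the conditional mean, the entropy bound can fail by any amount.

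Finally, consider a chaotic $C^2$ diffeomorphism with a delay embedding, observed in Gaussian noise. Let the dimension grow, then the noise vanish, then the horizon grow. The quantile exponents recover the true positive exponents if and only if the invariant measure is an SRB measure.

KEY WORDS: Lyapunov exponents; Embedding dimension; Measurement error; Kolmogorov–Sinai entropy; Fisher information; Stam's inequality.

## 1 Introduction

The usual statistical procedure for detecting chaos fits a nonlinear autoregression of order $p$ and multiplies its Jacobian matrices along the data (McCaffrey et al. 1992; Nychka et al. 1992). Lu (n.d.) developed a sampling theory for the finite-horizon versions of the resulting exponents, the local Lyapunov exponents (LLEs). He also recorded the hope on which the procedure rests: for large $p$, estimated exponents should stabilize and approach those of the underlying system. He showed that the global exponents are preserved when the series is exactly an autoregression of finite order.

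A series with measurement error is in general not an autoregression of any finite order. Even a perfect estimate of the regression function then has exponents of its own, and their relation to the true ones is unclear.

Earlier results on this question mainly treat a fixed dimension with little or no noise. Sauer, Tempkin and Yorke (1998) gave formulas for the spurious exponents created by embedding, and Dechert and Gençay (2000) gave examples in which they exceed the largest true exponent. Sauer and Yorke (1999) computed reconstructed Jacobians under observational noise in some simple cases. Śpiewak (2025) showed that a noise-free delay reconstruction approximates the true exponents along typical orbits. At a fixed noise level, Herz et al. (2026) exhibit attenuation in a linear model and in a fitted logistic map. We know of no general theorem that gives the direction of the bias, or shows that the exponents stabilize.

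This paper addresses both questions for arbitrary stationary signals. The LLEs stabilize along almost all dimensions. For Gaussian noise of any size and Jacobians taken from conditional quantiles, we prove in this limit that

$$
\text{mean sum of positive fitted exponents}\ \le\ \text{information rate from signal to data}\ \le\ \text{entropy of the signal}.
$$

For a smooth deterministic system, Ruelle's (1978) inequality bounds the entropy by the sum of the true positive exponents. The fitted and the true sums thus lie on opposite sides of the entropy.

The proof sharpens Stam's (1959) inequality between entropy and Fisher information by a term containing the Lyapunov exponents. Its analytic step, Lemma 2, uses Stein's (1972) equation and is a form of the known Sobolev estimates for transport maps (Zhdanov and Ovsienko 2007; Kolesnikov 2013). The Fisher information involved is closely related to the sensitivity measure studied by Fan, Yao and Tong (1996). The capacity bound has an analogue in linear control (Braslavsky, Middleton and Freudenberg 2007). The predictor arising in the small-noise limit is familiar from minimum-norm linear prediction (Kumaresan 1983) and from Kalman filtering on the unstable subspace (Bocquet et al. 2017).

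The exponents are defined in Subsection 1.1 and the results are stated in Subsection 1.2. Section 2 contains the proofs. Section 3 gives applications and examples that mark the limits of the bounds, and Section 4 concludes.

### 1.1 Local Lyapunov exponents

The observations are

$$
x_t=s_t+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1.1}
$$

We assume the following throughout.

(A) The signal $\{s_t\}$ is strictly stationary and has finite variance.

(B) The errors are i.i.d. and independent of the signal, with mean $0$ and variance $\sigma^2$. Their density $q$ is positive and $C^1$, both $q$ and $q'$ are bounded, and $K=\int q'^2/q<\infty$.

Let $X_t^p=(x_{t-1},\dots,x_{t-p})$ and $X^p=X^p_0$. Write $f_p(y\mid X^p)$, $F_p(y\mid X^p)$, $m_p$ and $V_p$ for the conditional density, distribution function, mean and variance of $x_0$ given $X^p$. For $j\ge1$, $\partial_j$ denotes differentiation in the $j$th lag, while $\partial_0=\partial/\partial y$.

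We consider two kinds of coefficient vector $a_t^p=(a^p_{t,1},\dots,a^p_{t,p})$:

$$
\text{mean: } a^p_{t,j}=\partial_jm_p(X^p_t),\qquad
\text{quantile: } a^p_{t,j}=-\frac{\partial_jF_p(x_t\mid X_t^p)}{f_p(x_t\mid X_t^p)}. \tag{1.2}
$$

The first is the target of the usual regression estimators. For the second, write $x_t=F_p^{-1}(U_t\mid X^p_t)$, where $U_t$ is uniform and independent of $X_t^p$ (Rosenblatt 1952), and differentiate with the shock $U_t$ held fixed. In a model $x_t=m(X_t^p)+\nu^{1/2}(X^p_t)e_t$ with independent shocks, the quantile coefficient is $\nabla m+e_t\nabla\nu^{1/2}$. When $\nu$ is constant, both kinds reduce to Lu's definition. We abbreviate $a_0^p$ to $a^p$.

Put $\psi_j=(q'/q)(\varepsilon_{-j})$, and let $G$ be the distribution function of the noise. Bayes' formula and its derivative give

$$
\begin{aligned}
F_p(y\mid X^p)&=\mathrm E[G(y-s_0)\mid X^p], & f_p(y\mid X^p)&=\mathrm E[q(y-s_0)\mid X^p],\\
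\partial_jF_p(y\mid X^p)&=\mathrm{Cov}(\psi_j,G(y-s_0)\mid X^p), & \partial_jm_p&=\mathrm{Cov}(\psi_j,s_0\mid X^p),
\end{aligned} \tag{1.3}
$$

for $1\le j\le p$. These formulas also define the coefficients for $p=\infty$.

The Jacobian $J_t$ is the companion matrix

$$
J_t(\xi_1,\dots,\xi_p)=(a^p_t\cdot\xi,\ \xi_1,\dots,\xi_{p-1}).
$$

Let $\delta_1\ge\delta_2\ge\cdots$ denote singular values, and put $J^L=J_{L-1}\cdots J_0$. The $L$-step LLEs and the mean sum of their positive parts are

$$
\lambda_i^p(L)=\frac1L\log\delta_i(J^L),\qquad
\Lambda_p(L)=\mathrm E\sum_i\lambda_i^p(L)^+ .
$$

We shall see that $a^\infty\in\ell^2$, so that for $p=\infty$ the Jacobians act on $\ell^2$. In that case $(J^L)^TJ^L=\mathrm{Id}+N^TN$, where $N$ consists of the first $L$ rows of $J^L$, and $\delta_i(J^L)^2=1+\delta_i(N)^2$.

The quantity $L\sum_i\lambda_i^p(L)^+=\max_{k\ge0}\log\|\wedge^kJ^L\|$ is subadditive. Hence $\Lambda_p(\infty)=\lim_L\Lambda_p(L)$ exists. For finite $p$ it is the mean sum of the positive *global* exponents. Since $J_0^TJ_0\le \mathrm{Id}+a^p(a^p)^T$,

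$$
\Lambda_p(L)\le\Lambda_p(1)\le\tfrac12\mathrm E\log(1+|a^p|^2),\qquad 1\le L\le\infty. \tag{1.4}
$$

The second inequality is an equality for $p=\infty$. All these are population quantities, and sampling error is not considered here.

### 1.2 Effect of embedding at a fixed noise level

The first theorem shows that the LLEs stabilize. Finite vectors are padded with zeros.

**Theorem 1** *Under (A) and (B) there is a set $\mathcal D\subset\mathbb N$ of density one, depending on the laws of the signal and noise, with the following properties for both kinds of coefficient. Almost surely $a^\infty\in\ell^2$. As $p\to\infty$ in $\mathcal D$, for every $i$ and every finite $L$,*

$$
|a^p-a^\infty|\to0\ \text{ and }\ \lambda_i^p(L)\to\lambda_i^\infty(L)\ \text{ in probability},\qquad \Lambda_p(L)\to\Lambda_\infty(L).
$$

*One may take $\mathcal D=\mathbb N$ if the numbers*

$$
d_k=\mathrm E\{\mathrm E(\psi_0\mid x_t,\ t\in\mathbb Z)-\mathrm E(\psi_0\mid x_{-k},\dots,x_k)\}^2
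$$

*are summable.*

By (1.4) and Theorem 1, the limit

$$
\Lambda^*=\lim_{p\in\mathcal D}\ \sup_{1\le L\le\infty}\Lambda_p(L)
$$

exists and equals $\Lambda_\infty(1)$. A bound on $\Lambda^*$ therefore controls all horizons at once, including the global exponents.

Let $H$ denote differential entropy, and define

$$
I_p=H(x_0\mid X^p)-H(\varepsilon_0)=I(s_0;x_0\mid X^p).
$$

These numbers decrease to $I_\infty$, the mutual information rate between signal and data. Let $h_s\in[0,\infty]$ be the Kolmogorov–Sinai entropy of the signal. Let $S/2\pi$ be the density of the absolutely continuous part of its spectral measure. Put

$$
\Delta=H(\varepsilon_0)+\frac12\log\frac{K}{2\pi e},\qquad
\mathcal C=\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{S(\theta)}{\sigma^2}\Big)d\theta\le\frac12\log\Big(1+\frac{\mathrm{Var}\,s_0}{\sigma^2}\Big).
$$

For Gaussian noise, $\Delta=0$ and $\sigma^2K=1$. Our main result is the following.

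**Theorem 2** *Assume (A) and (B).*

*(a) For the quantile coefficients,*

$$
\Lambda^*\le I_\infty+\Delta\le h_s+\Delta .
$$

*The first inequality is strict if the noise is Gaussian, the signal is bounded and $I_\infty>0$. Moreover, for every $n$,*

$$
\frac1n\sum_{p=1}^{n-1}\sup_L\Lambda_p(L)\le\frac1n I(s_1,\dots,s_n;\,x_1,\dots,x_n)+\Delta. \tag{1.5}
$$

*(b) For both kinds of coefficient, $\Lambda^*\le\mathcal C+\frac12\log(\sigma^2K)$.*

*(c) For both kinds of coefficient, $h_s=0$ implies $\Lambda^*=0$.*

Now let the signal be deterministic: $s_t=g(T^t\omega)$, where $T$ is a $C^1$ map of a compact manifold, $g$ is bounded and measurable, and $\omega$ has an ergodic invariant law $\mu$. If $T$ is not invertible, take the two-sided stationary extension of the signal. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the true exponents, and set $\lambda_i^+=0$ when $i$ exceeds the dimension. Ruelle's inequality gives

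$$
h_s\le h_\mu(T)\le\sum_i\lambda_i^+. \tag{1.6}
$$

Combining this with Theorem 2 gives the next statement.

**Corollary 1** *For such a signal, assume (B). If $\lambda_1\le0$, then $\Lambda^*=0$ for both kinds of coefficient. If $\lambda_1>0$ and the noise is Gaussian, then the quantile coefficients satisfy $\Lambda^*<\sum_i\lambda_i^+$ for every $\sigma>0$.*

The last theorem determines when this downward bias disappears with the noise. Recall that $\mu$ is an *SRB measure* if its conditional measures on unstable manifolds are absolutely continuous. We add one assumption.

(C) $T$ is a $C^2$ diffeomorphism with $\lambda_1>0$, and $g$ is $C^1$. For some $p_0$, the map $\omega\mapsto(g(T^{-1}\omega),\dots,g(T^{-p_0}\omega))$ is an embedding. The noise is $\varepsilon_t=\sigma\eta_t$ with $\eta_t$ standard normal.

The embedding condition is generic when $p_0$ exceeds twice the dimension of the manifold (Takens 1981). On the unstable space $E^u_\omega$, define a norm by

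$$
|v|_*^2=\sum_{j\ge1}\{dg(DT^{-j}v)\}^2 .
$$

Let $\lambda^*_i(L)=L^{-1}\log\delta_i(DT^L|E^u_\omega)$ be the true LLEs in these norms, and set $\lambda_i^*(L)=0$ for $i>\dim E^u$.

**Theorem 3** *Assume (C).*

*(a) Let $\mu$ be an SRB measure. For both kinds of coefficient, every $i$ and every finite $L$,*

$$
\lambda_i^\infty(L)\to\lambda_i^*(L)\ \text{ in mean},\qquad \Lambda_\infty(L)\to\sum_i\lambda_i^+\qquad(\sigma\to0).
$$

*Furthermore, $\lambda_i^*(L)\to\lambda_i^+$ in mean as $L\to\infty$.*

*(b) If $\mu$ is not an SRB measure, the quantile coefficients satisfy $\sup_{\sigma>0}\Lambda^*<\sum_i\lambda_i^+$.*

By (1.6), part (a) shows that the entropy bound is attained in the limit, at every finite horizon.

## 2 Information bounds for local Lyapunov exponents

We use standard properties of mutual information: the chain rule, continuity along increasing $\sigma$-fields, lower semicontinuity under weak convergence, and Pinsker's inequality (see Pinsker 1964). The standard normal density and distribution function are $\phi$ and $\Phi$.

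### 2.1 Fisher information of the predictive density

For $0\le j\le p<\infty$, let $u_j^p=\partial_j\log f_p(x_0\mid X^p)$. Put $k_p=\mathrm E|u^p|^2$. Although this is a sum of $p+1$ terms, on average it is no larger than the Fisher information of one error.

**Lemma 1** *There is a constant $\bar K\le K$ such that $\sum_{p=0}^{n-1}k_p\le n\bar K$ for all $n$. There is a set $\mathcal D$ of density one for which*

$$
\lim_{p\in\mathcal D}k_p=\bar K,\qquad \lim_{r\to\infty}\limsup_{p\in\mathcal D}\sum_{j>r}\mathrm E(u_j^p)^2=0. \tag{2.1}
$$

*If $\sum d_k<\infty$, then (2.1) holds with $\mathcal D=\mathbb N$.*

PROOF. The logarithmic derivative, with respect to $x_{-j}$, of the density of a block containing $x_{-j}$ is the conditional expectation of $\psi_j$ given that block. Therefore

$$
u_j^p=\mathrm E(\psi_j\mid x_0,X^p)-\mathrm E(\psi_j\mid X^p). \tag{2.2}
$$

For $j=0$ the second term is zero.

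Let $K(l,r)=\mathrm E\{\mathrm E(\psi_0\mid x_{-l},\dots,x_r)^2\}$, with $K(l,-1)=0$. This increases in each argument to a limit $\bar K\le K$. By (2.2), orthogonality and stationarity,

$$
\mathrm E(u_j^p)^2=K(p-j,j)-K(p-j,j-1). \tag{2.3}
$$

Summing with $l=p-j$ held fixed gives

$$
\sum_{p<n}k_p=\sum_{l<n}K(l,n-1-l)\le n\bar K.
$$

For fixed $r$, (2.3) also gives $\sum_{j\le r}\mathrm E(u_j^p)^2\to K(\infty,r)$ as $p\to\infty$. Since $K(\infty,r)\uparrow\bar K$, we obtain $\liminf k_p\ge\bar K$. Together with the upper bound on averages, this implies $n^{-1}\sum_{p<n}|k_p-\bar K|\to0$. Hence $k_p\to\bar K$ along a set of density one. Along that set, the tail sum in (2.1) converges to $\bar K-K(\infty,r)$, which proves (2.1).

Finally, $d_k=\bar K-K(k,k)$, so (2.3) is at most $d_{p-j}+d_{j-1}$ for $j\ge1$. The terms with $r<j\le p-r$ therefore total at most $2\sum_{k\ge r}d_k$. Each of the last $r$ terms has the form $K(l,p-l)-K(l,p-l-1)$ with $l$ fixed, and so tends to zero. This proves the last assertion. □

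### 2.2 A Stam inequality for Lyapunov exponents

Define the normal score

$$
Z_p=\Phi^{-1}\{F_p(x_0\mid X^p)\}.
$$

It is standard normal and independent of $X^p$. Write $\nabla=(\partial_0,\dots,\partial_p)$. The quantile coefficients satisfy

$$
(1,-a^p)=\frac{\nabla Z_p}{\partial_0Z_p},\qquad \partial_0Z_p=\frac{f_p(x_0\mid X^p)}{\phi(Z_p)}. \tag{2.4}
$$

**Lemma 2** *For $0\le j\le p<\infty$, let $\gamma_j^p=\mathrm E(u_j^pZ_p\mid X^p)$. Then*

$$
\mathrm E(\partial_jZ_p)^2\le \mathrm E(u_j^p)^2-\tfrac12\mathrm E(u_j^p-\gamma_j^pZ_p)^2 .
$$

PROOF. Fix $X^p$. Regard $u=u_j^p$ and $A=\partial_jZ_p$ as functions of $z=\Phi^{-1}(F_p(y\mid X^p))$. For almost every $X^p$, (2.2) shows that $u\in L^2(\phi)$ and $\int u\phi=0$. Also,

$$
A(z)\phi(z)=\partial_jF_p(y\mid X^p)=\int_{-\infty}^y\partial_jf_p=\int_{-\infty}^zu\phi .
$$

Expand $u=\sum_{n\ge1}\beta_n\mathrm{He}_n$ in Hermite polynomials, so that $\beta_1=\gamma_j^p$. Since $\int_{-\infty}^z\mathrm{He}_n\phi=-\mathrm{He}_{n-1}(z)\phi(z)$, we have $A=-\sum_{n\ge1}\beta_n\mathrm{He}_{n-1}$. Thus

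$$
\int A^2\phi=\sum_{n\ge1}\beta_n^2(n-1)!\le\sum_{n\ge1}\beta_n^2\,n!-\frac12\sum_{n\ge2}\beta_n^2\,n!.
$$

Averaging over $X^p$ proves the lemma. □

**Lemma 3** *Let $0\le p<\infty$. The quantile coefficients satisfy*

$$
\tfrac12\mathrm E\log(1+|a^p|^2)\le I_p+\Delta+\tfrac12\log\frac{\mathrm E|\nabla Z_p|^2}{K}\le I_p+\Delta+\tfrac12\log\frac{k_p}{K}. \tag{2.5}
$$

*Both kinds of coefficient satisfy*

$$
\tfrac12\mathrm E\log(1+|a^p|^2)\le\tfrac12\log(k_p\,\mathrm EV_p). \tag{2.6}
$$

PROOF. The variable $\log f_p(x_0\mid X^p)$ is integrable, because $f_p$ is bounded and $x_0$ has finite variance. By (2.4),

$$
\tfrac12\mathrm E\log(1+|a^p|^2)=\mathrm E\log|\nabla Z_p|+H(x_0\mid X^p)-\tfrac12\log(2\pi e).
$$

Jensen's inequality and Lemma 2 give (2.5). They also give (2.6), since $H(x_0\mid X^p)\le\frac12\log(2\pi e\,\mathrm EV_p)$.

For the mean coefficients, (1.3), (2.2) and $\mathrm E\,\varepsilon_0\psi_0=-1$ give

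$$
(1,-a^p)=-\mathrm E\{(x_0-m_p)u^p\mid X^p\}. \tag{2.7}
$$

The Cauchy–Schwarz inequality then yields

$$
1+|a^p|^2\le V_p\,\mathrm E(|u^p|^2\mid X^p). \tag{2.8}
$$

Take logarithms and apply Jensen's inequality to each factor. □

For $p=0$ the left side of (2.5) vanishes, and the statement is Stam's inequality for $x_0$.

### 2.3 Stabilization

PROOF OF THEOREM 1. Take $\mathcal D$ from Lemma 1.

*Coordinates.* For fixed $j$ and $y$, the expressions in (1.3) converge almost surely by martingale convergence. The three that depend on $y$ are Lipschitz in $y$, with respective constants $\sup q$, $\sup|q'|$ and $2\sup q\cdot\mathrm E(|\psi_j|\mid X^p)$. These constants are almost surely bounded in $p$. Convergence therefore holds for all $y$ simultaneously, and in particular at $y=x_0$.

We have $f_\infty>0$ and $0<F_\infty<1$. Hence each coordinate of $a^p$ converges almost surely to that of $a^\infty$, and $\partial_0Z_p$ has a positive finite limit.

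*Tails.* For the quantile coefficients,

$$
\sum_{j>r}(a^p_j)^2=(\partial_0Z_p)^{-2}\sum_{j>r}(\partial_jZ_p)^2.
$$

For the mean coefficients, (2.7) gives

$$
\sum_{j>r}(a^p_j)^2\le V_p\sum_{j>r}\mathrm E\{(u_j^p)^2\mid X^p\},
$$

and $V_p\to V_\infty<\infty$ almost surely. By Lemma 2 and (2.1), both tails are small in probability when $r$ is large and $p\to\infty$ in $\mathcal D$. The same estimates and Fatou's lemma give $a^\infty\in\ell^2$. It follows that $|a^p-a^\infty|\to0$ in probability.

*Singular values.* For $p\ge L$, let $N_p$ be the first $L$ rows of $J^L$, and let $\Pi_p$ project onto the last $L$ of the $p$ coordinates. The companion structure gives

$$
(J^L)^TJ^L=N_p^TN_p+\mathrm{Id}-\Pi_p .
$$

After padding with zeros, $N_p$ is a continuous function of $(a_0^p,\dots,a^p_{L-1})\in(\ell^2)^L$, and this function does not depend on $p$. Thus $N_p\to N_\infty$ and $N_p\Pi_p\to0$ in probability.

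The displayed matrix consequently differs from $(\mathrm{Id}-\Pi_p)(\mathrm{Id}+N_p^TN_p)(\mathrm{Id}-\Pi_p)$ by $o_P(1)$ in operator norm. By Weyl's inequality its $i$th eigenvalue tends to $1+\delta_i(N_\infty)^2$. Also, at most $L$ of its eigenvalues exceed one.

*Expectations.* It remains to show that $\log(1+|a^p|^2)$ is uniformly integrable along $\mathcal D$. For the mean coefficients, (2.8) gives $\mathrm E(1+|a^p|^2)^{1/2}\le(k_p\mathrm{Var}\,x_0)^{1/2}$.

For the quantile coefficients, $(1+|a^p|^2)^{1/2}\le|\nabla Z_p|/f_p$. Moreover,

$$
\mathrm E f_p(x_0\mid X^p)^{-1/2}=\mathrm E\int f_p^{1/2}\,dy\le\{\pi(1+\mathrm Ex_0^2)\}^{1/2}.
$$

By Cauchy–Schwarz and Lemma 2, $\mathrm E(1+|a^p|^2)^{1/8}$ is bounded along $\mathcal D$. □

### 2.4 The entropy and capacity bounds

PROOF OF THEOREM 2. We first verify the standard inequality $I_\infty\le h_s$. The chain rule gives $\sum_{p<n}I_p=I(s_1,\dots,s_n;x_1,\dots,x_n)$. Let $\tilde s_t$ be a fixed finite-valued quantization of $s_t$. Since the errors are independent,

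$$
\sum_{p<n}I_p\le \mathrm{Ent}(\tilde s_1,\dots,\tilde s_n)+nI(s_0;x_0\mid\tilde s_0),
$$

where Ent is Shannon entropy. Hence $I_\infty\le h_s+I(s_0;x_0)-I(\tilde s_0;x_0)$. The information $I(s_0;x_0)$ is finite, and the last difference tends to zero along a generating sequence of refinements.

(a) Combine (1.4) and (2.5), and let $p\to\infty$ in $\mathcal D$. Since $k_p\to\bar K\le K$, we get $\Lambda^*\le I_\infty+\Delta$. To obtain (1.5), average (2.5) over $0\le p<n$, and use concavity of the logarithm and $\sum_{p<n}k_p\le nK$.

Now suppose that the noise is Gaussian, the signal is bounded and $\Lambda^*=I_\infty$. Then (2.5) and Lemma 2 force

$$
\mathrm E(u_0^p-\gamma_0^pZ_p)^2\to0\qquad\text{along }\mathcal D.
$$

Both $u_0^p$ and $Z_p$ converge in mean square, so $\gamma_0^p$ converges in mean to a function $\gamma$ of $X^\infty$. Almost surely, therefore,

$$
\partial_0\log f_\infty(y\mid X^\infty)=\gamma z(y)\quad\text{for all }y,\qquad z(y)=\Phi^{-1}(F_\infty(y\mid X^\infty)).
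$$

Multiplying by $f_\infty$ and integrating gives $f_\infty=-\gamma\phi(z)$. Thus $z'(y)$ is constant and the predictive law is normal.

The sum of a bounded variable and an independent normal variable is normal only if the bounded variable is constant, by Cramér's theorem. So $s_0$ is a function of $X^\infty$, and $I_\infty=0$. This proves the assertion about strict inequality.

(b) The quantity $\mathrm EV_p$ is at most the error variance of the best linear predictor from $p$ lags. By the Kolmogorov–Szegő formula, that variance tends to $\sigma^2e^{2\mathcal C}$. Apply (1.4), (2.6) and (2.1).

(c) If $h_s=0$, then $I_\infty=0$, so $s_0$ and $x_0$ are conditionally independent given $X^\infty$. Their conditional covariance, which equals $\mathrm{Var}(s_0\mid X^\infty)$, is then zero. All covariances in (1.3) vanish for $p=\infty$. Hence $a^\infty=0$ and $\Lambda^*=\Lambda_\infty(1)=0$. □

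### 2.5 Vanishing noise

Ledrappier and Young (1985) proved that, for a $C^2$ diffeomorphism of a compact manifold, $h_\mu(T)=\sum\lambda_i^+$ holds if and only if $\mu$ has absolutely continuous conditional measures on unstable manifolds. Part (b) of Theorem 3 follows from this and Theorem 2(a). In the rest of this subsection, (C) holds and $\mu$ is an SRB measure.

Define $\Gamma_\omega:E^u_\omega\to\ell^2$ by $\Gamma_\omega v=(dg(DT^{-j}v))_{j\ge1}$. Then $|\Gamma_\omega v|=|v|_*$, and the embedding condition gives $|v|_*\ge c|v|$ with $c>0$ independent of $\omega$. Let $a^*(\omega)$ be the unique vector in the range of $\Gamma_\omega$ such that

$$
a^*\cdot\Gamma_\omega v=dg(v)\qquad\text{for all }v\in E^u_\omega.
$$

Its norm is bounded uniformly in $\omega$. With $\eta_-=(\eta_{-1},\eta_{-2},\dots)$, set

$$
\kappa=(1+|a^*|^2)^{1/2},\qquad b=\frac{(1,-a^*)}{\kappa},\qquad
W=\sum_{j\ge0}b_j\eta_{-j}=\frac{\eta_0-a^*\cdot\eta_-}{\kappa}.
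$$

Thus $|b|=1$ and $W$ is standard normal.

**Lemma 4** *The companion operators on $\ell^2$ with first rows $a^*(T^t\omega)$ have LLEs $\lambda_i^*(L)$. These converge in mean to $\lambda_i^+$ as $L\to\infty$, and for every finite $L$,*

$$
\mathrm E\sum_i\lambda_i^*(L)=\mathrm E\log\kappa=\sum_i\lambda_i^+ .
$$

PROOF. The companion operator sends $\Gamma_\omega v$ to $\Gamma_{T\omega}DTv$. It sends a vector $\xi$ orthogonal to the range of $\Gamma_\omega$ to $(0,\xi)$, which is orthogonal to the range of $\Gamma_{T\omega}$. It is therefore the orthogonal sum of an isometry and of $DT|E^u$ in the norms $|\cdot|_*$. The latter map shortens no vector. This identifies the LLEs.

In one step, the product of the singular values is $\kappa$. Multiplicativity of determinants gives

$$
\sum_i\lambda_i^*(L)=\frac1L\sum_{t<L}\log\kappa(T^t\omega).
$$

In particular, the $\lambda_i^*(L)$ are uniformly bounded.

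The distortion between $|\cdot|_*$ and the Riemannian norm is almost surely finite, and has the same law at $\omega$ and at $T^L\omega$. It changes the LLEs by $O_P(1/L)$. Oseledets' theorem now gives $\lambda_i^*(L)\to\lambda_i^+$ in probability, and hence in mean. Taking expectations in the last display completes the proof. □

**Lemma 5** *As $\sigma\to0$, the following limits hold in mean square:*

$$
Z_\infty\to W,\qquad \frac{x_0-m_\infty}{\sigma\kappa}\to W,\qquad \frac{V_\infty^{1/2}}{\sigma\kappa}\to1 .
$$

PROOF. We first condition on the local unstable leaf, and then show that this extra information is asymptotically useless for prediction.

There is a measurable partition $\mathcal P$ whose typical element lies in the interior of a compact disc in an unstable manifold, and carries a conditional density $\rho$. On that disc, the derivatives of $T^{-j}$ along the leaf decay exponentially in $j$, with constants depending on the disc (Ledrappier and Young 1985; Barreira and Pesin 2007).

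Given $\mathcal P$ and $X^\infty$, the conditional density of the state at a point $\omega'$ is proportional to

$$
\rho(\omega')\exp\Big\{\frac1\sigma\sum_{j\ge1}\eta_{-j}D_j-\frac1{2\sigma^2}\sum_{j\ge1}D_j^2\Big\},
\qquad D_j=g(T^{-j}\omega')-g(T^{-j}\omega).
$$

This follows from Bayes' formula for finite $p$, because both sums converge uniformly on the disc.

In coordinates on the disc, write $\omega'=\omega+\sigma v$. The exponent tends to $\eta_-\cdot\Gamma v-|\Gamma v|^2/2$. By the exponential decay and the embedding condition, it is at most $c_1|v|-c_2|v|^2$, where $c_1,c_2>0$ are random but do not depend on $\sigma$. Almost surely, $\omega$ is a Lebesgue point of $\rho$ with $\rho(\omega)>0$. The conditional law of $v$ thus converges to the normal law with mean $(\Gamma^T\Gamma)^{-1}\Gamma^T\eta_-$ and covariance $(\Gamma^T\Gamma)^{-1}$.

Consequently, the conditional law of $\{g(\omega')-g(\omega)\}/\sigma$ converges weakly to $N(a^*\cdot\eta_-,|a^*|^2)$, almost surely. If $\tilde F$ is the distribution function of $x_0$ given $(\mathcal P,X^\infty)$, then

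$$
\sup_y\Big|\tilde F(s_0+\sigma y)-\Phi\Big(\frac{y-a^*\cdot\eta_-}{\kappa}\Big)\Big|\to0. \tag{2.9}
$$

Let $\tilde I=I(s_0;x_0\mid\mathcal P,X^\infty)$. A normal input of variance $|a^*|^2$ carries information $\log\kappa$ through a channel with standard normal noise. Lower semicontinuity, Fatou's lemma and Lemma 4 give

$$
\liminf_{\sigma\to0}\tilde I\ge\mathrm E\log\kappa=\sum_i\lambda_i^+ .
$$

On the other hand, $I_\infty\le h_s\le\sum\lambda_i^+$. The difference

$$
I_\infty-\tilde I=H(x_0\mid X^\infty)-H(x_0\mid\mathcal P,X^\infty)
$$

is the mean Kullback–Leibler divergence of $\tilde F$ from $F_\infty$. It is nonnegative, so it tends to zero. By Pinsker's inequality, (2.9) holds in probability with $F_\infty$ in place of $\tilde F$. Taking $y=\eta_0$ gives $Z_\infty\to W$ in probability. Both variables are standard normal, so the convergence holds in mean square.

By (C), $s_0$ is a Lipschitz function of $(s_{-1},\dots,s_{-p_0})$. Extend this to a Lipschitz function on $\mathbb R^{p_0}$ and apply it to $X^{p_0}$. The result predicts $x_0$ with error at most $c\sigma\sum_{j=0}^{p_0}|\eta_{-j}|$. Hence $(x_0-m_\infty)/\sigma$, and with it $(s_0-m_\infty)/\sigma$, has bounded moments of every order.

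The fourth moment of the random distribution $F_\infty(s_0+\sigma\,\cdot\mid X^\infty)$ is therefore bounded in expectation, so its mean and variance converge. That is, $(m_\infty-s_0)/\sigma\to a^*\cdot\eta_-$ and $V_\infty/\sigma^2\to\kappa^2$ in probability. The moment bounds give the two remaining limits. □

PROOF OF THEOREM 3(a). We use the information bound to pass from convergence of values to convergence of derivatives. For the quantile coefficients, set

$$
Y=Z_\infty,\qquad B=\sigma\lim_p\nabla Z_p\ \text{ (coordinatewise)},\qquad\tau=1.
$$

For the mean coefficients, set

$$
Y=\frac{x_0-m_\infty}{\sigma\kappa},\qquad B=\frac{(1,-a^\infty)}{\kappa},\qquad\tau=\frac{V_\infty^{1/2}}{\sigma\kappa}.
$$

In both cases $(1,-a^\infty)=B/B_0$. Lemma 2 or (2.8), followed by Fatou's lemma along $\mathcal D$, gives

$$
\mathrm E|B/\tau|^2\le\sigma^2\bar K\le1. \tag{2.10}
$$

For finite $p$, the analogue of $B_j$ is the derivative of the analogue of $Y$ with respect to $\eta_{-j}$, with $\omega$ held fixed. Gaussian integration by parts, followed by $p\to\infty$, gives

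$$
\mathrm E(b_jB_j)=\mathrm E(b_j\eta_{-j}Y).
$$

The passage to the limit is valid because the values converge in mean square and each derivative converges in mean. For $\partial_jZ_p$, this follows from almost sure convergence and $\mathrm E(\partial_jZ_p)^2\le K$. For $\partial_jm_p$, it follows from (1.3).

Sum over $j$ and apply Lemma 5. As $\sigma\to0$,

$$
\mathrm E(b\cdot B)=\mathrm E(WY)\to1.
$$

By (2.10) and Lemma 5, $\mathrm E|B-B/\tau|\to0$. Therefore

$$
\mathrm E|B/\tau-b|^2\le2-2\,\mathrm E(b\cdot B/\tau)\to0 .
$$

It follows that $\mathrm E|B-b|\to0$, and that $|a^\infty-a^*|\to0$ in probability. By stationarity and Lemma 4, $\lambda_i^\infty(L)\to\lambda_i^*(L)$ in probability.

To obtain convergence in mean, it suffices to show that $\log(1+|a^\infty|^2)$ converges in mean. For the mean coefficients this follows from $\mathrm E|B-b|\to0$ and the boundedness of $\kappa$. For the quantile coefficients it follows from Scheffé's lemma, since Theorem 2, (1.6) and Lemma 4 give $\frac12\mathrm E\log(1+|a^\infty|^2)\le\mathrm E\log\kappa$. The remaining assertions follow from Lemma 4. □

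## 3 Applications

In this section $c$ denotes absolute constants.

**Example 1.** The logistic map $\omega\mapsto4\omega(1-\omega)$ with its arcsine law has exponent $\log2$ and variance $1/8$. Observe the state in Gaussian noise. For both kinds of coefficient, Theorem 2(b) gives

$$
\Lambda^*\le\tfrac12\log\{1+1/(8\sigma^2)\}.
$$

This is below $\log2$ once $\sigma^2>1/24$. For the quantile coefficients, Corollary 1 gives $\Lambda^*<\log2$ at every noise level.

**Example 2.** The entropy bound fails for the mean coefficients. Let $\zeta_t$ be independent fair signs, and let

$$
s_t=R\zeta_t+\zeta_{t+1},\qquad\varepsilon_t\sim N(0,1).
$$

The signal has entropy $\log2$, and is a smooth observable of a Smale horseshoe that does not depend on $R$. We show that, for large $R$,

$$
\Lambda_\infty(L)\ge\log R-c,\qquad1\le L\le\infty. \tag{3.1}
$$

Since $\mathcal C\le\frac12\log(2+R^2)$, Theorem 2(b) is sharp up to an additive constant.

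The filter $w_t=\mathrm E(\zeta_t\mid X_t^\infty)$ satisfies $w_{t+1}=\Psi(w_t,x_t)$, where

$$
\Psi(w,x)=\frac{\sum_{\alpha,\beta=\pm1}\beta(1+\alpha w)\phi(x-R\alpha-\beta)}{\sum_{\alpha,\beta=\pm1}(1+\alpha w)\phi(x-R\alpha-\beta)}.
$$

The conditional mean of $x_t$ is $Rw_t$. The chain rule for finite $p$, followed by $p\to\infty$, gives $a^\infty_{t+1}=(R\Psi_x,\ \Psi_w a^\infty_t)$, with derivatives evaluated at $(w_t,x_t)$. Successive first coordinates of $J^L\xi$ are thus multiplied by

$$
M_t=(R\Psi_x+\Psi_w)(w_t,x_t).
$$

Also $a^\infty\ne0$ almost surely, because $\Psi(w,\cdot)$ is analytic and nonconstant. By the ergodic theorem and subadditivity, it suffices to show that $\mathrm E\log|M_0|\ge\log R-c$.

The event $\{1+\zeta_0w_0\ge e^{-R},\ |\varepsilon_0|\le R/4\}$ has probability $1-O(e^{-R})$. On it, the terms with $\alpha=-\zeta_0$ and their derivatives have relative size at most $\exp\{-3R^2/2+O(R)\}$. Hence

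$$
M_0=R\,\mathrm{sech}^2(\zeta_1+\varepsilon_0)+O(e^{-R^2}),\qquad \log|M_0|\ge\log R-2|\varepsilon_0|-c .
$$

To handle the complement, fix $w$ and write $M=P(x)/Q(x)^2$, where

$$
Q(x)=\sum_{\alpha,\beta}(1+\alpha w)\exp\{(R\alpha+\beta)x-(R\alpha+\beta)^2/2\}.
$$

We have $|\log Q|\le c(R^2+R|x|)$. The numerator $P$ is a combination of at most nine exponentials, with real rates bounded by $2R+2$. At whichever of $x=\pm R$ satisfies $xw\ge0$, the preceding approximation gives $|M|\ge1$, so $|P|\ge e^{-cR^2}$.

Nazarov's (1994) inequality states that, for such a $P$, an interval $A$ and a subset $A'$ of positive measure,

$$
\sup_A|P|\le e^{(2R+2)|A|}\,(c|A|/|A'|)^{8}\sup_{A'}|P|.
$$

For $r\ge R$ and $y\ge0$, the set $\{|x|\le r:|M|\le e^{-cRr-y}\}$ therefore has length at most $cre^{-y/8}$. This gives $\int_{-r}^r(\log^-|M|)^2dx\le cr^5$.

Given the past, the density of $x_0$ is at most $\phi((|x|-R-1)^+)$. Thus $\mathrm E(\log^-|M_0|)^2\le cR^5$. By Cauchy–Schwarz, the negative contribution of the exceptional event tends to zero, which proves (3.1).

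This example also shows why Theorem 2(c) requires $p\to\infty$. For given finite $p$ and $L$, replace $\zeta$ by a periodic sequence, with uniform random phase, containing every word of length $p+L+1$ once per period. The entropy becomes zero, while $\Lambda_p(L)$ is unchanged.

**Example 3.** The term $\Delta$ cannot be dropped for non-Gaussian noise. Let $U_t$ be i.i.d. and uniform on $n$ points with unit spacing and mean zero, and let $\eta_t$ be i.i.d. standard normal. With $\zeta$, $U$ and $\eta$ independent, take

$$
s_t=Rn\zeta_t+\zeta_{t+1},\qquad\varepsilon_t=RU_t+\eta_t .
$$

Then $h_s=\log2$, $K\le1$ and $\Delta\le\log n$. For $R\ge2$ we also have $f_\infty\le\sup q\le1/n$.

Let $G_\pm$ be the distribution functions of $x_0$ given $\zeta_0=\pm1$. By (1.3), the first quantile coefficient satisfies

$$
|a_1^\infty|\ge\frac n2\,|\mathrm{Cov}(\psi_1,\zeta_0\mid X^\infty)|\,|G_-(x_0)-G_+(x_0)| .
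$$

Let $R\to\infty$ with $n$ fixed. Then $x_{-1}$ determines $(\zeta_{-1},U_{-1})$ with probability tending to one, and $\psi_1\to-\eta_{-1}$ in mean square. Given $(x_{-1},\zeta_{-1},U_{-1})$, the pair $(\zeta_0,\eta_{-1})$ is independent of earlier observations. The conditional covariance therefore tends in probability to $\mathrm{sech}^2(\zeta_0+\eta_{-1})$. The last factor tends in law to a uniform variable on $(0,1)$.

Both limits have integrable logarithms. By Fatou's lemma, $\Lambda^*\ge\mathrm E\log^+|a_1^\infty|\ge\log n-c$ for large $R$. So the bound $h_s+\Delta$ is attained up to an additive constant, with $\Delta$ arbitrarily large.

## 4 Concluding remarks

The two halves of the usual hope about embedding have different answers. Local exponents stabilize, along a set of dimensions of density one, for every signal and noise satisfying (A) and (B). For a chaotic deterministic system in Gaussian noise, however, the limiting quantile exponents always have a smaller mean sum than the true positive exponents. That sum is a lower bound for the entropy, and so is conservative evidence of chaos. Exponents computed from the conditional mean obey the capacity bound and report no chaos in the limit for a signal of zero entropy, but they can greatly overstate a positive entropy. This favors conditional quantiles when measurement error is suspected.

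Two questions remain open. We do not know whether the exceptional set of dimensions can be removed without a condition such as $\sum d_k<\infty$. Also, although the upper bounds hold at the infinite horizon, the convergence statements in Theorems 1 and 3 are proved at finite horizons. We have not shown that the limit $L\to\infty$ can be taken first.
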